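# Rounds versus Queries in Clustering with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ elements is divided into at most $k$ hidden clusters. We see a noisy similarity matrix, with entries drawn from $f_+$ inside clusters and from $f_-$ across them, and we may ask an oracle whether two elements are in the same cluster. Mazumdar and Saha recover the clusters with $O(k^2\log n/h)$ queries, where $h$ is the squared Hellinger distance between $f_+$ and $f_-$, and ask whether the logarithm is needed. We determine how far their bound can be improved when the queries are asked in $r$ rounds.

For fixed distributions with bounded likelihood ratio and $n\ge k\log k$, the query complexity is $k^2(\log k)^{\gamma_r}$ up to a power of $\log\log k$. The exponents come from an explicit recursion and begin $2,\frac43,1,\frac34,\frac58,\frac9{17}$. For $r\le3$ our bounds match up to constants, including the dependence on $h$, and the bound of Mazumdar and Saha turns out to be the cost of three rounds. Without side information three rounds are as good as any number; with it, no constant number is. For polynomial-time algorithms the effect is polynomial: assuming the planted clique conjecture, they need $k^{2+\Omega(1/r)}$ queries.

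## 1 Introduction

A hidden clustering of $n$ elements into $k$ clusters can be learned with $\Theta(nk)$ same-cluster queries. Mazumdar and Saha [8] showed that a noisy similarity matrix reduces this to $O(k^2\log n/h)$. They also gave a lower bound of $\Omega(\min\{nk,k^2/h\})$, and left the logarithmic gap open. Their algorithm is sequential: it grows a cluster one element at a time until the matrix can identify the remaining members. How much of the saving survives when questions must be asked in a few batches?

**A Motivating Application: Batched Entity Resolution.** In crowdsourced entity resolution, the number of queries determines the cost and the number of batches determines the delay [2, 3, 7]. Cluster sizes are typically uneven, and this is what makes batching hard. A random sample sees mostly large clusters, and the small ones become visible only after the large ones have been removed.

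**Connection to community detection.** With no queries, the model is a planted partition model. Equal clusters can then be recovered by exhaustive search once they have logarithmic size, while known efficient methods need much larger clusters when $k$ is large [4]. Both thresholds affect the trade-off between rounds and queries.

**Other Related works.** Rounds are well understood when there is no side information. Black, Mazumdar and Saha [2] settled the deterministic case. For randomized algorithms, one round needs $\Theta(n^2)$ queries. Chakrabarty, Dudeja and Saulpic [3], the work closest to ours, showed that two rounds need $\Omega(n^{4/3}k^{2/3})$ queries and that three rounds suffice for $O(nk\log n)$. At constant error probability their algorithm needs only $O(nk)$ (see Section 3.2), so the hierarchy ends at three rounds. With side information, [7] studies rounds of $n\log n$ queries each, up to logarithmic factors. We know of no earlier tight trade-off between rounds and total queries in this model.

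**Contributions.** We study the following problem.

**Problem 1 (Query-Cluster in $r$ rounds).** The set $[n]$ is partitioned into at most $k\le n$ clusters. The algorithm sees a matrix $W$ of independent entries $w_{vv'}$, with discrete law $f_+$ if $v,v'$ share a cluster and $f_-$ otherwise. It knows $k,f_+,f_-$. It submits $r$ batches of same-cluster queries, each depending on $W$, its random coins and the earlier answers. Let $Q_r$ be the least $Q$ such that some algorithm never asks more than $Q$ queries and recovers each such partition with probability at least $2/3$.

Logarithms are natural, and $k$ is sufficiently large. Put
$$h=1-\sum_w\sqrt{f_+(w)f_-(w)},\qquad \lambda=\min\Big\{\frac nk,\ \frac{\log k}{h}\Big\}.$$
We assume throughout that $h\ge k^{-0.9}$ and that $f_+\le\Lambda f_-$ for a constant $\Lambda$.

The exponents are defined through functions $D_t$ on $[0,\infty)$. Write $\bar u=\max\{1-u,0\}$. Let $D_0(z)=z$, and let
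$$D_{t+1}(z)=D_t(u),\quad\text{where } u\ge\tfrac12 \text{ solves } D_t(u)-D_t(\bar u)=z. \tag{1}$$
By induction each $D_t$ is continuous, strictly increasing and unbounded, so $u$ exists and is unique. Set $S_t=D_t(0)$ and $\gamma_r=1/S_r$. For example,
$$D_1(z)=\max\{\tfrac{1+z}2,\,z\},\quad D_2(z)=\max\{\tfrac34+\tfrac z2,\,\tfrac12+z\},\quad D_3(z)=\max\{1+\tfrac{2z}3,\,\tfrac34+z\}.$$

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma_r$ | $2$ | $4/3$ | $1$ | $3/4$ | $5/8$ | $9/17$ |

Put $c_t(z)=D_t(z)-z$ and $S_{-1}=0$. From (1),
$$c_{t+1}(z)=D_t(\bar u),\qquad S_{t-1}\le c_t(z)\le S_t,\qquad S_{t+1}=D_t(\tfrac12). \tag{2}$$
Hence $S_{t-1}+\frac12\le S_{t+1}\le S_t+\frac12$, which gives $2/r\le\gamma_r\le4/(r+1)$.

Call $(t,u)$ and $(t,\bar u)$ the *parents* of $(t+1,z)$. For a given $r$, the *relevant* pairs are $(0,0),\dots,(r,0)$ and all their ancestors. There are fewer than $2^{r+2}$ of them.

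**Upper Bound (Algorithms).**

**Theorem 1.** *For $r\le3$ we have $Q_r=O(k^2\lambda^{\gamma_r})$. For fixed $f_+\ne f_-$, uniformly in $r$ and $n$,*
$$Q_r=O\big(k^2(\log k)^{\gamma_r}(\log\log k)^4\big).$$

**Lower Bound.** Our main result is that none of these exponents can be improved.

**Theorem 2.** *For $r\le\log k$ and $J=\min\{2^r,\log2\lambda\}$,*
$$Q_r=\Omega\Big(\frac{k^2\lambda^{\gamma_r}}{r^5J^2}\Big).$$
*Also $Q_r=\Omega(k^2)$ for every $r$. The constants depend only on $\Lambda$.*

**Corollary 1.**

(a) *If $n\ge k\log k/h$, then*
$$Q_1=\Theta\Big(\frac{k^2\log^2k}{h^2}\Big),\qquad Q_2=\Theta\Big(\frac{k^2\log^{4/3}k}{h^{4/3}}\Big),\qquad Q_3=\Theta\Big(\frac{k^2\log k}{h}\Big).$$

(b) *For fixed $f_+\ne f_-$ and $n\ge k\log k$, the ratio of $Q_r$ to $k^2(\log k)^{\gamma_r}$ lies between $\Omega((\log\log k)^{-7})$ and $O((\log\log k)^4)$ for all $r$. So for any constant $\alpha\ge5$, the number of rounds needed to reach $k^2(\log\log k)^\alpha$ queries is $\Theta(\log\log k/\log\log\log k)$.*

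Part (b) uses the first bound of Theorem 2 for $r\le\log\log k$ and the second otherwise. When $n$ is polynomial in $k$, the value of $Q_3$ in (a) is the upper bound of [8].

The algorithms behind Theorem 1 use exhaustive search. Under the planted clique conjecture (stated in Appendix A), no efficient algorithm comes close to them in a constant number of rounds.

**Theorem 3.** *Fix $r$ and distinct distributions $f_+\le2f_-$ with rational probabilities on a finite alphabet.*

(a) *A polynomial-time $r$-round algorithm solves Problem 1 with $O(k^2(n/k)^{2/r}\log^2n)$ queries.*

(b) *Assume the planted clique conjecture and let $n\le k^{O(1)}$. Every polynomial-time $r$-round algorithm needs $\Omega\big(k^2\min\{n/k,\,k^{1/12}\}^{2/r}\big)$ queries.*

The two parts match up to $\log^2n$ when $n\le k^{13/12}$.

**Organization.** Section 2 proves the lower bound and Section 3 gives the algorithms. Appendix A proves Theorem 3(b).

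## 2 Lower Bound (Proof of Theorem 2)

Write $\ell_{vv'}=f_+(w_{vv'})/f_-(w_{vv'})\le\Lambda$. For disjoint sets $X,Y$, let $\ell(X,Y)$ be the product of these ratios over $X\times Y$, and let $\ell(X)$ be the product over pairs inside $X$. Empty products equal 1. Constants in this section may depend on $\Lambda$.

The hard instance has clusters of many sizes, together with a set $\Gamma$ of singleton clusters that we call *ghosts*. A correct algorithm must compare many pairs of ghosts, since any two of them might form a cluster. This last observation drives the lower bounds of [2, 3], and [3] combines it with clusters of two sizes. The theorem will follow from the next lemma.

**Lemma 1.** *There is a constant $c>0$ with the following property. For each $r\le\log k$ there is a random clustering which, with probability $1-o(1)$, has at most $k$ clusters and a set $\Gamma$ of at least $\sqrt k$ ghosts. On this input, any $r$-round algorithm with $Q\le ck^2\lambda^{\gamma_r}/(r^5J^2)$ queries asks at most a $1/(4\Lambda)$ fraction of the pairs in $\Gamma$, with probability at least $0.98$.*

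The difficulty is that the queries depend on all of $W$, and the posterior distribution of the clustering is complicated. We avoid it by relabelling a few elements at a time while keeping $W$ fixed. We show that a ghost which has met few other ghosts could equally well belong to a large cluster. To query such a ghost, the algorithm must also pay for the many elements that look like it.

*Proof of Lemma 1.*

**Step 1: Setting up the instance.** Let $s=\min\{n/k,\ c_*\log k/h\}\ge1$, where the constant $c_*\le1$ is chosen in Step 2. Let $B=s^{\gamma_r}$, so that $B^{S_r}=s$. For $0\le d\le S_r$, let $m(d)$ be the largest power of two not exceeding $sB^{-d}$. Define
$$\mathcal M=\{m(c_t(z)):(t,z)\text{ relevant}\},\qquad K=\Big\lfloor\frac k{|\mathcal M|+3}\Big\rfloor,\qquad N=K\Big(1+\sum_{m\in\mathcal M}m\Big).$$
Then $K=\Omega(k/J)$ and $N\le2Ks\le\min\{n,k^2\}$.

For each $m\in\mathcal M$ take a set $I_m$ of $K$ nonzero labels, these sets being disjoint. Each $v\in[N]$ independently receives a label $\sigma_v$, equal to a given $i\in I_m$ with probability $m/N$ and to $0$ with probability $K/N$. The elements with label $i\ne0$ form a cluster $C_i$. Those with label $0$ are the ghosts.

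The other $n-N$ elements form one further cluster. Its entries and answers do not depend on $\sigma$, so we treat them as part of the algorithm's coins. There are at most $k$ clusters whenever $|\Gamma|\le2K$.

For a set $X$ of ghosts and $i\in I_m$, giving label $i$ to all of $X$ multiplies the probability of $(\sigma,W)$ by
$$(m/K)^{|X|}\,\ell(X)\,\ell(X,C_i). \tag{3}$$

Let $\partial_t(v)$ be the set of elements compared with $v$ in the first $t$ rounds. Let $G_t$ be the graph on $\Gamma$ of pairs queried in those rounds, with $G_{-1}$ and $G_0$ empty.

**Step 2: Typical instances.** Put $T=k^{0.1}$. Call $(\sigma,W)$ *typical* if:

- (a) $K/2\le|\Gamma|\le2K$;
- (b) $\ell(v,C_i\setminus X)\le T$ for all $i\ne0$, all sets $X\subseteq[N]$ with $|X|\le3$, and all $v\in X$;
- (c) $\sum_{i\in I_m}\ell(x,C_i)\ge0.9K$ for all $x\in\Gamma$ and $m\in\mathcal M$.

We show that this has probability $1-o(1)$. Part (a) follows from the Chernoff bound.

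Under $f_-$ we have $\mathbb E\ell=1$ and $\mathbb E(\ell-1)^2\le4\Lambda\,\mathbb E(\sqrt\ell-1)^2=8\Lambda h$. Taylor's theorem gives $\mathbb E\ell^j\le1+O(h)$ for integers $j\le101$. The $j$th moment under $f_+$ is the $(j+1)$th under $f_-$. So there is a constant $\kappa>0$ such that, given $\sigma$, any product of at most $M=\kappa\log k/h$ distinct ratios has its first 100 moments bounded by $k^{1/4}$.

Choose $c_*$ so small that $\Pr(|C_i|\ge M)\le(es/M)^M\le k^{-2}$. Now condition on any $\sigma$ with all $|C_i|<M$. By Markov's inequality, each of the $O(k^7)$ conditions in (b) fails with probability at most $k^{1/4}T^{-100}\le k^{-9}$.

In (c) the terms are independent and nonnegative, with mean 1. Independent nonnegative variables $Y_i$ satisfy $\Pr(\sum Y_i\le\sum\mathbb EY_i-y)\le\exp(-y^2/(2\sum\mathbb EY_i^2))$. So each condition in (c) fails with probability at most $\exp(-K/(200k^{1/4}))$.

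**Step 3: Finding "open" ghosts.** Put $\eta=1/(125r\Lambda^3)$ and $\Delta_m=\eta K/m$. A graph is *$m$-light* if deleting at most $\Delta_m$ vertices leaves at most $\Delta_m^2$ edges. A ghost $x$ is *$(t,m)$-open* if
$$\sum_{i\in I_m:\ C_i\cap\partial_t(x)=\emptyset}\ell(x,C_i)\ge K/2.$$

*Claim.* With probability $1-o(1)$ the following holds for all $0\le t<r$, $m\in\mathcal M$ and $x\in\Gamma$. If $G_{t-1}$ is $m$-light and $x$ has degree at most $\Delta_m$ in $G_t$, then $x$ is $(t,m)$-open.

For $t=0$ this follows from (c). Fix $t\ge1$, $m$ and $x\in[N]$, and write $\Delta=\Delta_m$. Let $\mathcal E$ be the event that the instance is typical, $x$ is a ghost, and both hypotheses hold.

A cluster is *fresh at $\tau$* if no pair inside it is queried before round $\tau$. An element $v$ is *busy at $\tau$* if $|\partial_\tau(v)\cap\Gamma|>3\Delta$. If $C_i$ meets $\partial_t(x)$, then for some $\tau$ it is fresh at $\tau$ and contains a *witness* $X$ of one of three kinds:

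1. $\tau=t$, and $X$ is a single element of $\partial_t(x)$;
2. $\tau<t$, and $X$ is a single element that is busy at $\tau$;
3. $\tau<t$, and $X$ is a pair queried in round $\tau$, with neither element busy at $\tau$.

Indeed, if $C_i$ is not fresh at $t$, take $\tau$ to be the first round with a query inside it.

Fix $\tau$ and a kind; there are fewer than $2r$ choices. Let $\nu\in\{1,2\}$ be the size of such a witness. Let $Y$ be the sum of $\ell(x,C_i)/K$ over those $i\in I_m$ for which $C_i$ is fresh at $\tau$ and contains such a witness. Put $p=\lceil\log^2k\rceil$. Since $s\le k^{0.9}\log k$ and $r\le\log k$, we have $2p\le\Delta$ and $pT/K\le\eta$.

On $\mathcal E$ each term of $Y$ is at most $T/K$, so
$$(Y-\eta)_+^p\le\sum_{(i_j,X_j)_{j\le p}}\ \prod_{j=1}^p\frac{\ell(x,C_{i_j})}K. \tag{4}$$
The sum is over ordered tuples of distinct labels $i_j$ counted in $Y$, with witnesses $X_j\subseteq C_{i_j}$.

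Given such a tuple, obtain $\sigma'$ by turning all elements of $X_1,\dots,X_p$ into ghosts. Keep $W$ and the coins, and use primes for the new instance and its run. For a fixed tuple the map $\sigma\mapsto\sigma'$ is injective. By (3) and (b),
$$\Pr(\sigma,W)\prod_j\ell(x,C_{i_j})\le\Pr(\sigma',W)\prod_j\Lambda^3\Big(\frac mK\Big)^{\nu}\min\big\{\ell(X_j\cup\{x\},C'_{i_j}),\,T^3\big\}. \tag{5}$$
Here $\Lambda^3$ bounds the ratios inside $X_j\cup\{x\}$.

By freshness, the two runs receive the same answers before round $\tau$, so they ask the same queries through round $\tau$. Thus $G'_\tau$ is $G_\tau$ with at most $2p\le\Delta$ additional vertices and their edges. Define the *candidates* of the new run according to the kind.

1. The candidates are the neighbours of $x$ in $G'_t$. There are at most $2\Delta$.
2. The candidates are the vertices of degree above $3\Delta$ in $G'_\tau$. Since $G_\tau\subseteq G_{t-1}$, deleting at most $2\Delta$ vertices of $G'_\tau$ leaves at most $\Delta^2$ edges. An undeleted candidate keeps more than $\Delta$ edges, so there are at most $4\Delta$ candidates.
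3. The candidates are the edges of $G'_\tau$ whose ends both have degree at most $4\Delta$. The same deletion shows that there are at most $\Delta^2+2\Delta\cdot4\Delta$.

In each case every $X_j$ is a candidate, and there are at most $(4\Delta)^\nu$ candidates. The candidates are determined by $\sigma'$, $W$ and the coins.

Now take the expectation of (4) on $\mathcal E$ and apply (5). For each fixed new run, sum over the tuples. Since $(4\Delta m/K)^\nu\le4\eta$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}(Y-\eta)_+^p\big]\le(4\eta\Lambda^3)^p\,\mathbb EZ^p,\qquad Z=\max_{X\subseteq\Gamma,\ |X|\le3}\ \frac1K\sum_{i\in I_m}\min\{\ell(X,C_i),T^3\}.$$

Given $\sigma$ and $X$, the terms of the last sum are independent, lie in $[0,T^3]$, and have mean at most 1. Hoeffding's inequality gives
$$\mathbb EZ^p\le2^p+T^{3p}N^3e^{-2K/T^6}\le3^p.$$
By Markov's inequality, $\Pr(\mathcal E\text{ and }Y>25\eta\Lambda^3)\le2^{-p}$.

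Take a union bound over the $k^{O(1)}$ choices of $x,t,m,\tau$ and the kind. Outside an event of probability $o(1)$, whenever $\mathcal E$ holds, the clusters meeting $\partial_t(x)$ contribute at most $50r\eta\Lambda^3K=0.4K$ to the sum in (c). This proves the claim.

**Step 4: Charging for queries between open ghosts.** Let $\omega_t(x)$ be the largest $m\in\mathcal M$ for which $x$ is $(t,m)$-open, or $0$ if there is none. Let $\Phi_t=\sum\omega_t(x)\omega_t(y)$, summed over ordered pairs $(x,y)$ adjacent in $G_{t+1}$.

Fix elements $x\ne y$ and distinct labels $i\in I_m$, $j\in I_{m'}$. Suppose $x,y$ are ghosts adjacent in $G_{t+1}$, that $C_i$ avoids $\partial_t(x)$, and that $C_j$ avoids $\partial_t(y)$. Give label $i$ to $x$ and label $j$ to $y$. No answer in the first $t$ rounds changes, so $xy$ is still queried. The relabelling is injective, and by (3) it multiplies the probability by $mm'K^{-2}\ell(x,C_i)\ell(y,C_j)$.

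Sum over $i\ne j$, and keep only typical instances and the terms with $m=\omega_t(x)$, $m'=\omega_t(y)$. This gives
$$\Pr(xy\text{ is queried})\ge\frac12\Big(\frac12-\frac TK\Big)\,\mathbb E\big[\mathbf 1_{\rm typical}\,\mathbf 1_{xy\in G_{t+1}}\,\omega_t(x)\omega_t(y)\big].$$
The left sides sum to at most $2Q$ over ordered pairs. Hence $\mathbb E[\mathbf 1_{\rm typical}\Phi_t]\le10Q$. With probability at least $0.99-o(1)$,
$$\Phi_t\le1000rQ\quad\text{for all }t<r. \tag{6}$$

**Step 5: Induction on the rounds.** Assume that the instance is typical and that the Claim and (6) hold. If $c$ is small enough, then $4000rQ\le(\eta K/r)^2B$. Put $b(d)=\eta KB^d/s$. For $0\le d\le S_r$ we have
$$b(d)\le\Delta_{m(d)},\qquad m(d)\ge\frac{\eta K}{2b(d)}.$$
Let $F_{t,z}$ be the set of ghosts with degree above $b(c_t(z))$ in $G_t$. We show for $0\le t\le r$ that:

- (i) $|F_{t,z}|\le\frac tr\,b(D_t(z))$ for every relevant $(t,z)$;
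- (ii) deleting at most $b(S_t)$ vertices from $G_t$ leaves at most $b(S_t)^2$ edges.

Both hold for $t=0$, and (ii) also holds for $t=-1$. Let $(t+1,z)$ be relevant, with parents $(t,u)$ and $(t,\bar u)$.

Since $c_t(u)\ge S_{t-1}$, statement (ii) shows that $G_{t-1}$ is $m(c_t(u))$-light. By the Claim, every ghost $x\notin F_{t,u}$ has $\omega_t(x)\ge\eta K/(2b(c_t(u)))$. The same holds with $\bar u$ in place of $u$.

By (6), the number of ordered pairs $(x,y)$ adjacent in $G_{t+1}$ with $x\notin F_{t,u}$ and $y\notin F_{t,\bar u}$ is therefore at most
$$\frac B{r^2}\,b(c_t(u))\,b(c_t(\bar u))\le\frac1{r^2}\,b(D_t(u))\,b(D_t(\bar u)). \tag{7}$$
The inequality uses $u+\bar u\ge1$.

So at most $b(D_t(u))/r$ ghosts outside $F_{t,u}$ have more than $b(D_t(\bar u))/r$ neighbours outside $F_{t,\bar u}$. Every other ghost outside $F_{t,u}$ has degree in $G_{t+1}$ at most
$$|F_{t,\bar u}|+\frac{b(D_t(\bar u))}r\le b(D_t(\bar u))=b(c_{t+1}(z)).$$
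As $D_{t+1}(z)=D_t(u)$, this proves (i) for $t+1$. For (ii), take $z=0$, so that $u=\bar u=\frac12$. Delete $F_{t,1/2}$ and apply (7).

Finally $b(S_r)=\eta K$, so (ii) shows that $G_r$ has at most $3\eta K^2$ edges. There are at least $K^2/9$ pairs of ghosts, and $27\eta<1/(4\Lambda)$. ∎

**Lemma 2.** *Suppose a random clustering has, with probability $1-o(1)$, at most $k$ clusters and a set $\Gamma$ of at least $\sqrt k$ ghosts. If an algorithm queries at most a $1/(4\Lambda)$ fraction of the pairs in $\Gamma$ with probability at least $0.98$, then it does not solve Problem 1.*

*Proof.* Suppose it does. Let $\mathcal A$ be the event that both conditions in the statement hold, the output is correct, and the average of $\ell_{xy}$ over pairs of ghosts is at least $0.99$. The last condition holds with probability $1-o(1)$ by Chebyshev's inequality, so $\Pr(\mathcal A)\ge0.64$.

Now merge a uniformly random pair of ghosts $x,y$ before drawing $W$. This multiplies the probability of $W$ by $\ell_{xy}$ and does not increase the number of clusters. If the original run is in $\mathcal A$ and does not query $xy$, the new run gives the same output, which is now wrong. So the probability of an admissible input and a wrong output is at least
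$$\mathbb E\Big[\mathbf 1_{\mathcal A}\binom{|\Gamma|}2^{-1}\sum_{xy\subseteq\Gamma\text{ not queried}}\ell_{xy}\Big]\ge0.64\,(0.99-0.25)>\frac13,$$
a contradiction. ∎

*Proof of Theorem 2.* The first bound follows from Lemmas 1 and 2. For the second, apply Lemma 2 to $k-1$ ghosts and one further cluster. ∎

## 3 Algorithms

We first use $W$ alone to remove all clusters above a size $s=O(\log k/h)$. We then merge the remaining elements in nested random samples.

The recursion (1) describes this second stage. With a budget of about $k^2B$, after $t$ rounds a sample of rate $B^{D_t(z)}/s$ has been merged into about $kB^z$ groups. One more round can compare $kB^u$ groups with $kB^{1-u}$ groups. Longer lists can only be compared with clusters that are already large enough to be recognized from $W$.

Repeated removal of the largest clusters appears in [1]. Completing a cluster from side information is due to [8], and sampling to find the large clusters in one round is used in [3].

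### 3.1 Monte Carlo Algorithm

The algorithm halts if it is about to exceed its budget.

**Phase 1. Removing large clusters without queries.** Start with $U=[n]$ and $N=n$. Put $\mu=\lceil8\log N/h\rceil$. Say that $Y$ *beats* $Y'$ if
$$\ell(Y\cap Y',\,Y\setminus Y')>\ell(Y\cap Y',\,Y'\setminus Y).$$
A *winner* is a set $Y\subseteq U$ of size at least $3\mu$ that beats every other $Y'\subseteq U$ with $|Y\cap Y'|\ge\mu$.

Output the winners as clusters and remove them from $U$. If $3k\mu\le N/2$, repeat with $N$ replaced by $3k\mu$. Otherwise set $s=3\mu$ and go on.

**Phase 2. Ordering the elements.** Give each $v\in U$ an independent uniform *key* in $[0,1]$. Put $a=\lceil16\log s/h\rceil$ and $B=s^{\gamma_r}$. A *group* is a connected component of the positive answers received so far. Its *leader* is its member with the least key.

**Phase 3. Querying.** In each of the $r$ rounds, rank the current leaders $1,2,\dots$ by increasing key, and ask the following queries.

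- (3A) Compare the leaders of ranks $i$ and $j$ whenever $ij\le(6ak)^2B$.
- (3B) For each group with at least $a$ members, let $X$ be its $a$ members with the least keys. Compare its leader with every $v\in U\setminus X$ such that $\ell(v,X)>1$.

Output the groups after round $r$.

### 3.2 Analysis

We use the standard Bhattacharyya bound.

**Lemma 3.** *Let $P_+$ be a fixed set of same-cluster pairs and $P_-$ a fixed set of different-cluster pairs. Then*
$$\Pr\Big(\prod_{P_-}\ell_{vv'}\ge\prod_{P_+}\ell_{vv'}\Big)\le e^{-h(|P_+|+|P_-|)}.$$

*Proof.* We have $\mathbb E_{f_-}\ell^{1/2}=\mathbb E_{f_+}\ell^{-1/2}=1-h$. Apply Markov's inequality to the square root of the ratio of the two products. ∎

**Lemma 4.** *With probability $1-O(1/k)$, Phase 1 outputs exactly the clusters of size at least $s$. Moreover $s=\Theta(\log k/h)$.*

*Proof.* Consider one pass on a fixed union $U$ of clusters with $|U|\le N$. We use two events.

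First, let $C$ be a cluster and $Y\subseteq U$ a set with $|C\cap Y|\ge\mu$ and $|C\triangle Y|=j\ge1$. By Lemma 3, $C$ fails to beat $Y$ with probability at most $N^{-8j}$. There are at most $N^{j+1}$ such pairs $(C,Y)$.

Second, let $X,X'\subseteq U$ have sizes at least $\mu$ and total size $j$, with no cluster meeting both. Then $\Pr(\ell(X,X')\ge1)\le e^{-h\mu j/2}\le N^{-4j}$. There are at most $(2N)^j$ such pairs.

With probability $1-O(1/N)$ none of these failures occurs. Then each cluster of size at least $3\mu$ is a winner. A winner that meets a cluster in at least $\mu$ elements equals that cluster, since two sets cannot beat each other. Any other winner $Y$ would split along cluster boundaries into parts $X,X'$ of size at least $\mu$. It would then fail to beat $X$. So the winners are exactly the clusters of size at least $3\mu$, and at most $3k\mu$ elements remain.

As long as the passes succeed, the successive sets $U$ are determined by the true clustering. We may therefore add the failure probabilities for these fixed sets. The values of $N$ decrease geometrically and stay at least $k$, so the total is $O(1/k)$. At the end $k\le N<6k\mu$, which gives $\log N=\Theta(\log k)$. ∎

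From now on $U$ is the fixed union of the clusters of size less than $s$.

*Proof of Theorem 1 for $r\le3$.* Here we replace Phases 2 and 3 by algorithms that ignore $W$. We know a bound $L=\Theta(k\lambda)$ on $|U|$, with $L\ge k$. For $r=1$, query all pairs. For $r=2$, use [2, Theorem 1.1], which learns a partition of $L$ elements into at most $k$ parts in two rounds with at most $8L^{4/3}k^{2/3}$ queries.

For $r=3$, use the algorithm of [3]. Sample each element with probability $\pi=\sqrt{k/L}$ and query all pairs in the sample. Then compare one representative of each class with every element. Finally, query all pairs of unclassified elements.

The sample has expected size at most $\sqrt{Lk}$. The expected number of unclassified elements is $\sum_C|C|(1-\pi)^{|C|}\le k/\pi=\sqrt{Lk}$. By Markov's inequality, the cost is $O(Lk)$ with probability at least $0.9$. ∎

For the rest of this subsection, $f_\pm$ are fixed and $r\le\log_2s$. Let $U_d$ be the set of elements with key at most $2aB^d/s$. The *core* $X_C$ of a cluster $C$ consists of its $\min\{a,|C|\}$ members with the least keys. Call $C$ *regular* if all keys in $X_C$ are at most $2a/|C|$ and $\ell(v,X_C)>1$ for all $v\in C\setminus X_C$.

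**Lemma 5.** *With probability $1-o(1)$:*

(a) *at most $k$ elements lie in irregular clusters;*

(b) *for each relevant $(t,z)$, the clusters of size less than $sB^{-c_t(z)}$ have at most $4akB^z$ elements in $U_{D_t(z)}$ altogether;*

(c) *for each $a$-element subset $X$ of a cluster $C$, at most $k/s$ elements $v\in U\setminus C$ have $\ell(v,X)>1$.*

*Proof.* (a) The keys are independent of $W$. By the Chernoff bound and Lemma 3, a cluster is irregular with probability at most $e^{-a/4}+se^{-ha}\le2s^{-4}$. Apply Markov's inequality, using $|U|\le ks$.

(b) The count is binomial with mean at most $2akB^z$. It exceeds $4akB^z$ with probability $e^{-\Omega(k)}$, and there are at most $4s$ relevant pairs.

(c) The count is binomial with mean at most $kse^{-ha}\le k/(6s)$. It exceeds $k/s$ with probability at most $2^{-k/s}$, and there are at most $ks^a$ sets $X$. ∎

**Lemma 6.** *If the conclusions of Lemma 5 hold, Phase 3 recovers all clusters in $U$ with $O(rk^2B\log^3s)$ queries.*

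*Proof.* We prove the following by induction on $t$, for all relevant $(t,z)$.

> After $t$ rounds, if $C$ is regular and $|C|\ge sB^{-c_t(z)}$, then $C\cap U_{D_t(z)}$ lies in one group.

Together with Lemma 5(a) and (b), this implies that after $t$ rounds
$$U_{D_t(z)}\text{ contains at most }4akB^z+2k\le6akB^z\text{ leaders.} \tag{8}$$

For $t=0$ the statement is vacuous. Let $(t+1,z)$ have parents $(t,u)$ and $(t,\bar u)$. By (2), we must consider a regular $C$ with $|C|\ge sB^{-D_t(\bar u)}$. Its core lies in $U_{D_t(\bar u)}$.

*Case 1: $u\le1$.* The member of $C$ with the least key is a leader, and by (8) its rank is at most $6akB^{\bar u}$. Each $v\in C\cap U_{D_t(u)}$ has a leader of rank at most $6akB^u$. Since $u+\bar u=1$, rule (3A) joins their groups.

*Case 2: $u>1$.* Now $\bar u=0$ and $D_t(0)=c_t(0)$. The statement for $(t,0)$ shows that $X_C$ already lies in one group. If $C\ne X_C$, rule (3B) uses $X=X_C$ and joins all of $C$.

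This completes the induction. Now $U_{D_{r-1}(1/2)}=U_{S_r}=U$. By (8), at most $6ak\sqrt B$ leaders remain before the last round. Rule (3A) compares all pairs of them, so the output is correct.

In one round, rule (3A) asks at most
$$\sum_{i\le ks}\min\{ks,\ (6ak)^2B/i\}=O(a^2k^2B\log s)$$
queries, as is seen by splitting the sum at $i=k/s$. By Lemma 5(c), rule (3B) asks at most $ks(s+k/s)=O(k^2)$. ∎

*Proof of Theorem 1 for all $r$.* For $r\le\log_2s$, combine Lemmas 4–6. For larger $r$, use only $\lfloor\log_2s\rfloor$ rounds, for which $B\le16$. ∎

### 3.3 A Polynomial-Time Algorithm

*Proof of Theorem 3(a).* Skip Phase 1 and give keys to all $n$ elements. Put $R=(n/k)^{1/r}$ and $a=\lceil16\log n/h\rceil$. In round $t$, query all pairs of remaining elements with key at most $2akR^t/n$. For each resulting class with at least $a$ members, let $X$ be its $a$ members with the least keys, and remove $X\cup\{v\notin X:\ell(v,X)>1\}$ as a cluster. After round $r$, also output the remaining classes.

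By the Chernoff bound and Lemma 3, with probability $1-o(1)$ every cluster is regular, and no $v$ outside a cluster $C$ of size at least $a$ has $\ell(v,X_C)>1$. Every set $X$ used is then a core, so every removal is correct. After round $t$, all clusters of size at least $\max\{a,n/(kR^t)\}$ are gone.

The elements queried in round $t$ therefore come from at most $ka$ elements in clusters of size below $a$, and from a fixed set of at most $n/R^{t-1}$ others. By the Chernoff bound, $O(akR)$ of them have a small enough key. So each round asks $O(a^2k^2R^2)$ queries. Round $r$ includes every remaining element, so the output is correct. ∎

**Remark 1.** For fixed distributions on a finite alphabet, the assumption $f_+\le\Lambda f_-$ excludes only one case: $f_+$ gives mass $\theta>0$ to symbols that are impossible under $f_-$. These symbols certify that two elements share a cluster. The $j$th member of a cluster has no such link to an earlier member with probability $(1-\theta)^{j-1}$, so the links leave at most $k/\theta$ components in expectation. One round of $O(k^2/\theta^2)$ queries then suffices. The assumption is thus necessary for Theorem 2.

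**Discussion.** The logarithm in [8] is necessary with three rounds, and each further round lowers its exponent by an amount given by (1). Three questions remain. For $r\ge4$, our bounds differ by powers of $\log\log k$, and we have not determined the dependence on $h$. Our algorithms use $k$ and $f_\pm$, unlike those of [8], and doing without them may cost extra rounds, as ignorance of $k$ does in [3]. Finally, we have not optimized the exponent $1/12$ in Theorem 3.

## Appendix A. Efficient Algorithms and Planted Clique

We use the following nonuniform form of the conjecture; see [6] for its variants.

**Planted clique conjecture.** For every polynomial $P$, all large $g$ and all $m\le g^{1/3}$, no circuit of size $P(g)$ distinguishes $G(g,\frac12)$ from $G(g,\frac12)$ with a randomly planted $m$-clique with advantage at least $1/2$.

The idea is to hide two clusters among the ghosts as planted cliques. An efficient algorithm must treat their members as it treats ghosts. By symmetry, it must also treat them as it treats the members of other clusters of the same size.

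Put $K=\lfloor k/(r+2)\rfloor$. Constants may depend on $r$.

**Lemma 7.** *Assume the conjecture. Let $4\le m\le k^{1/12}$, and let $j,j'\ge1$ with $j+j'\le4$. A randomized polynomial-size circuit distinguishes the following two laws of $(H,\mathbf v)$ with advantage at most $\varepsilon=O(k^{-3/8})$.*

1. *$H$ is $G(K,\frac12)$ with two disjoint random $m$-cliques $C,C'$. The tuple $\mathbf v$ lists $j$ distinct random vertices of $C$, then $j'$ of $C'$.*
2. *$\mathbf v$ is a uniform tuple of distinct vertices. $H$ is $G(K,\frac12)$ with cliques added on the first $j$ and on the last $j'$ entries of $\mathbf v$.*

*Proof.* We first amplify the conjecture, following the embedding method of [5]. Let $g=\lfloor K/16\rfloor$, $g_0=\lceil k^{1/4}\rceil$ and $m'\le m$. Suppose a test detects a planted $m'$-clique on $g$ vertices with advantage $\varepsilon_0$. By permuting the vertices at random, we may assume that its acceptance probability is invariant under permutations.

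Given a graph on $[g_0]$, extend it to $[g]$ by fair coins, and let $\psi$ be the resulting acceptance probability. The means of $\psi$ under the two hypotheses differ by $\varepsilon_0$.

To bound the variance of $\psi$, fix the clique, which is empty under the null hypothesis. By invariance its position does not affect the law of $\psi$. Expand the test's acceptance probability in the Fourier basis of the remaining edges. The variance of $\psi$ is the sum of the squared coefficients of nonempty edge sets inside $[g_0]$. The coefficients are constant on orbits under permutations of the non-clique vertices. Each nonempty edge set touches such a vertex, so at most a $g_0/g$ fraction of its orbit lies inside $[g_0]$. By Parseval's identity, the variance is at most $g_0/g$.

If $\varepsilon_0\ge20\sqrt{g_0/g}$, we could estimate $\psi$ to within $\varepsilon_0/4$ by sampling. By Chebyshev's inequality, this would refute the conjecture on $g_0$ vertices. Hence $\varepsilon_0=O(k^{-3/8})$.

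Now consider law 1. At a cost of $O(m^2/K)$ in total variation, we may choose $\mathbf v$ first and the unlisted vertices of the two cliques independently. We remove these unlisted parts one clique at a time. In each step the reduction adds the other clique, or its listed part, at the end.

For $C$, sample $G(K,\frac12)$ with a clique on the $j$ listed vertices. Their common neighbourhood has at least $g$ vertices, except with exponentially small probability. Overwrite a random $g$-subset of it with an input graph. A null input leaves the law unchanged. An input with a planted $(m-j)$-clique produces the law with $C$ planted, except for the size of the common neighbourhood. That size is $\mathrm{Bin}(K-j,2^{-j})$ instead of $m-j+\mathrm{Bin}(K-m,2^{-j})$. These differ by $O(m/\sqrt K)=O(k^{-5/12})$ in total variation. The same argument applies to $C'$. ∎

Law 2 forces at most three edges. So it gives any event at most 8 times the probability it has when $H\sim G(K,\frac12)$ is independent of $\mathbf v$. When $j=j'=1$, the two probabilities are equal.

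*Proof of Theorem 3(b).* Let $R=\lfloor\min\{n/k,k^{1/12}\}^{1/r}\rfloor$. We may assume $R\ge4$, since otherwise the bound $\Omega(k^2)$ suffices. Put $m_t=R^{r+1-t}$ and $\eta=1/200$. Suppose an efficient algorithm uses $Q\le\eta^2K^2R^2/(200r)$ queries.

**Step 1: The simulation.** Given a graph $H$ on $K$ vertices, let $\Gamma$ be its vertex set. Add $K$ clusters of size $m_t$ for each $1\le t\le r$, and one cluster containing all remaining elements. Permute all $n$ elements at random.

Inside $\Gamma$, draw entries from $f_+$ on edges of $H$ and from $2f_--f_+$ on non-edges. Draw all other entries according to the clustering. These samples can be generated efficiently with exponentially small error. Run the algorithm, answering "no" inside $\Gamma$ and truthfully elsewhere. Let $G_t$ be the graph of queries inside $\Gamma$ through round $t$.

Write $\Pr_0$ for the case $H\sim G(K,\frac12)$. This is a true run in which $\Gamma$ consists of ghosts.

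Put $\Delta_t=\eta K/m_{t+1}$ and $Z_0=\emptyset$. Obtain $Z_t$ from $Z_{t-1}$ by adding the vertices of degree above $\Delta_t$ in $G_t-Z_{t-1}$. Let $\mathcal L_t$ be the event that $G_\tau-Z_{\tau-1}$ has at most $\Delta_\tau^2$ edges for all $1\le\tau\le t$. On $\mathcal L_t$ we have $|Z_t|\le2\sum_{\tau\le t}\Delta_\tau\le4\Delta_t$. Moreover $G_t-Z_t$ has maximum degree at most $\Delta_t$ and at most $\Delta_t^2$ edges.

**Step 2: One round.** Fix $1\le t\le r$ and write $m=m_t$, so that $\Delta_{t-1}=\eta K/m$. For vertices $x\ne y$, let $\mathcal E$ be the event that $\mathcal L_{t-1}$ holds and $xy$ is an edge of $G_t-Z_{t-1}$. Let $\phi=\Pr_0(\mathcal E)$ for uniform $x,y$.

Now plant disjoint $m$-cliques $C,C'$, and pick $x\in C$ and $y\in C'$ at random. By Lemma 7, $\Pr(\mathcal E)\ge\phi-\varepsilon$.

If $\mathcal E$ holds and a pair inside $C$ is queried before round $t$, then one of the following occurs:

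- some $v\in C\setminus\{x\}$ lies in $Z_{t-1}$ or is adjacent to $x$ in $G_{t-1}-Z_{t-1}$;
- two elements $v,v'\in C\setminus\{x\}$ are adjacent in $G_{t-1}-Z_{t-1}$.

Under $\Pr_0$, for further uniform vertices $v,v'$, these have conditional probabilities at most $6\eta/m$ and $3\eta^2/m^2$ given $\mathcal E$. All these events are efficiently testable. Apply Lemma 7 and sum over $v,v'$ and both cliques. The probability of $\mathcal E$ together with a query inside $C$ or $C'$ before round $t$ is at most
$$2\cdot8\,(6\eta+3\eta^2)\,\phi+4m^2\varepsilon\le\phi/2+4m^2\varepsilon.$$

If there is no such query, the simulation asks the same queries through round $t$ as the true run in which $C,C'$ are clusters. That clustering has at least $K+2$ clusters of size $m$. Because of the random permutation, given the clustering and the true run, $(x,y)$ is uniform among the ordered pairs from two different clusters of size $m$. So the true run queries $xy$ with probability at most $2Q/(Km)^2$.

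Since $m^4\varepsilon=O(k^{1/3-3/8})=o(1)$, we conclude that
$$\phi\le\frac{4Q}{K^2m^2}+10m^2\varepsilon=\frac{4Q+o(K^2)}{K^2m^2}.$$
By Markov's inequality,
$$\Pr\nolimits_0(\mathcal L_{t-1}\setminus\mathcal L_t)\le\frac{\phi K^2}{2\Delta_t^2}\le\frac1{100r}+o(1).$$

**Step 3: Conclusion.** With probability at least $0.99-o(1)$ under $\Pr_0$, the event $\mathcal L_r$ holds. Then $G_r$ has at most $K|Z_{r-1}|+\eta^2K^2\le2\eta K^2$ edges, which is less than one eighth of the pairs in $\Gamma$. By Lemma 2 with $\Lambda=2$, the algorithm does not solve Problem 1. Hence a correct efficient algorithm needs $\Omega(K^2R^2)$ queries. ∎
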